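# Provably Efficient Learning of Gapless Phases of Matter via Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient algorithms known for learning a phase of matter with extensively many parameters rely on a spectral gap, exponential clustering or rapid mixing. We replace these by the thermodynamic definition of a phase: expectation values are analytic in all local parameters and the susceptibility is bounded, both uniformly in the system size $n$. For geometrically local Hamiltonians in any dimension and at any temperature, we show that $N=e^{O(\log^2(1/\epsilon))}\log(2/\delta)$ random samples suffice to predict local expectation values at every point of such a phase, with site-averaged error $\epsilon$ and failure probability $\delta$. The running time is linear in $n$. The samples may all come from one small cube in the phase, with constants that depend on its size and on the length of a path to the query. We prove a matching lower bound $e^{\Omega(\log^2(1/\epsilon))}$ for ground states. Finally, we verify the hypotheses for an interacting quantum superfluid. In dimension $D\ge2$, the ground state energy and local phase correlations of the quantum rotor model are analytic in all Josephson couplings, provided these are large and have small relative spread. These correlations can therefore be learned with no unproved assumption.

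## I. Introduction

Computing the properties of a many-body state from its Hamiltonian is hard in general, but measurements on related states can make prediction easy. Huang et al. [1] made this rigorous for gapped ground states. The number of samples was then reduced to $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$ for gapped phases [2] and for thermal phases with exponentially decaying correlations [3]. Wanner et al. [4] removed the dependence on $n$ in the gapped case. These improvements use the fact that a local observable is insensitive to parameters beyond distance $\mathrm{polylog}(1/\epsilon)$. That is not expected in superfluids or metals.

Onorati, Rouzé, Stilck França and Watson [5] singled out phases with algebraic correlations as the open case. They proved that a Lindbladian phase in the sense of Coser and Pérez-García [6] is learnable under a compatibility condition. Their theorem permits slowly decaying correlations, as long as these are inherited from one reference state through a rapid local evolution.

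It has since become clear that this does not reach all thermodynamic phases. Gibbs states are connected by local channels under a stable form of exponential clustering [7]. However, Xun, Masaoka, Cao and Watanabe [8] showed that distinct temperatures are inequivalent under such channels in a Bose condensate and in a vortex-free Villain magnet, although the free energy is analytic.

Here we work with analyticity itself, the criterion for a phase that goes back to Yang and Lee [9]. It was suggested in [3] that analyticity ought to allow learning by polynomial interpolation. The difficulty is that there are $\Theta(n)$ parameters. A polynomial can be tiny at almost every random training point and still be large at a point of physical interest, such as a translation-invariant one. We prove three results.

1. Every analytic phase, in the sense of Definition II.1, can be learned from $e^{O(\log^2(1/\epsilon))}$ random samples. The error is averaged over lattice sites and bounded uniformly over the phase, including points outside the training region.
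2. This number of random samples is necessary for ground states, in every dimension.
3. The quantum rotor model in $D\ge2$, at zero temperature and with large couplings of small relative spread, forms an analytic phase for its local phase correlations.

To our knowledge, the third result gives the first quasi-polynomial learning guarantee for the ground states of an interacting superfluid with extensively many parameters.

The learning theorem uses a quantitative form of Griffiths' convexity argument [10], the low-degree algorithm [11], and analytic continuation in the manner of Barvinok [12]. Related results in learning theory control the mean-square error [13] or assume summable influences of the parameters [14].

Analyticity for perturbations of massless Gaussian fields has been proved by renormalisation group methods [15, 16], and for the classical XY model it has been proved throughout the disordered regime [17]. Our argument has no multiscale step. It treats vortex loops as in [18–20] and combines this with a non-vanishing theorem for perturbed Gaussian integrals. That theorem builds on two existing ideas: representing complex weights by positive measures on a complexified space [21, 22], and deducing zero-freeness from a complex heat-bath dynamics [23].

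Section II defines analytic phases, Section III states the results, and Section IV describes the algorithm and the proofs. Section V compares with other definitions of phase and Section VI lists open questions. Full proofs are in the Supplementary Material.

## II. The Analytic Definition of Phase of Matter

Let $\Lambda=\{1,\dots,L\}^D$ and $n=L^D$. One constant $A\ge1$ will bound all local data. Attached to each site are at most $A$ real parameters $x_j$ and at most $A$ observables $O_v$, with $\|O_v\|\le1$. Let $m$ be the number of parameters, and call $\mathcal C=[-1,1]^m$ the *training cube*. We consider

$$H(x)=\sum_{u\in\Lambda}\big(K_u+h_u(x)\big).$$

The term $h_u$ depends only on the parameters at $u$, and $\|h_u(x)\|\le A$ for $x\in\mathcal C$. It acts within distance $A$ of $u$, as do the observables attached to $u$. The fixed on-site term $K_u$ may be unbounded, provided $e^{-tK_u}$ is trace class for $t>0$. Even fermionic operators are allowed.

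Fix $\beta\in(0,\infty]$. Let $\rho(x)$ be the Gibbs state of $H(x)$, or a ground state if $\beta=\infty$. Let $F(x,y)$ be the free energy, or ground state energy, of $H(x)+\sum_vy_vO_v$. We study the vector of expectation values in a site-averaged norm:

$$f_v(x)=\operatorname{tr}[O_v\rho(x)],\qquad \|w\|_{\rm av}=\frac1n\sum_v|w_v|.$$

**Definition II.1 (Analytic Phase).** A set $\Phi$ with $\mathcal C\subseteq\Phi\subseteq\mathbb R^m$ is an *analytic phase with constant $A$* if the following hold.

1. *Connectedness.* Each $x\in\Phi$ is joined to $0$ by a path in $\Phi$ of $\ell^\infty$-length at most $A$.
2. *Analyticity.* The map $f|_\Phi$ extends holomorphically to the points of $\mathbb C^m$ at $\ell^\infty$-distance less than $1/A$ from $\Phi$, and $\|f\|_{\rm av}\le A$ there.
3. *Bounded susceptibility.* For $x\in\mathcal C$ and real $y$ with $\|y\|_\infty\le1/A$,
$$F(x,y)\ge F(x,0)+y\cdot f(x)-An\|y\|_\infty^2 .$$

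Any cube of fixed size in the phase can be made the training cube by an affine change of variables, at the price of a larger $A$. In a phase with broken symmetry one takes symmetric observables $O_v$. Their expectation values determine the local marginals of a symmetric state.

**Lemma II.2 (Analytic Free Energy Suffices).** Suppose $F$ extends holomorphically, with $|F|\le A'n$, to the complex $\ell^\infty$-neighbourhood of $\Phi\times\{0\}$ of radius $1/A'$. Then conditions 2 and 3 hold with a constant depending only on $A'$.

*Proof.* The variational principle gives $F(x,y)\le F(x,0)+y\cdot f(x)$, so $f=\nabla_yF(\cdot,0)$. Apply Cauchy's estimates to $\tau\mapsto F(x,\tau w)$ with $\|w\|_\infty\le1$. The first derivative, maximised over $w$, gives condition 2. The second derivative gives condition 3. ∎

## III. Main Results

A *sample* consists of a uniformly random $X\in\mathcal C$ and one copy of $\rho(X)$. We assume the copy can be measured to give numbers $o_v$ with $|o_v|\le A$ and $\mathbb E[o_v\mid X]=f_v(X)$. For qubits, one round of classical shadow tomography [24] does this after enlarging $A$.

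**Problem III.1 (Learning an Analytic Phase).** Given $N$ independent samples, predict $f(x)$ for every $x\in\Phi$. The learner knows $A$ and the positions of the parameters and observables, but not the Hamiltonian. A query $x$ comes with a path as in condition 1, which can be a straight segment if $\Phi$ is convex.

**Theorem III.2 (Learning Algorithm for Analytic Phases).** There is a constant $C=C(D,A)$ and a classical algorithm with the following property. For every analytic phase with constant $A$ and all $\epsilon,\delta\in(0,1/2]$, it uses

$$N\le e^{C\log^2(1/\epsilon)}\log(2/\delta)$$

samples and returns $\hat f$ such that, with probability at least $1-\delta$,

$$\sup_{x\in\Phi}\|\hat f(x)-f(x)\|_{\rm av}\le\epsilon .$$

Training and each prediction take at most $n\,e^{C\log^2(1/\epsilon)}\log(2/\delta)$ arithmetic operations.

In particular, every observable $\sum_vw_vO_v$ with $|w_v|\le1$ is predicted to within $\epsilon n$, simultaneously for all $w$ and all $x\in\Phi$.

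### A. A Matching Lower Bound

**Theorem III.3 (Optimality).** There are absolute constants $A,c,C,\epsilon_0>0$ with the following property. Let $D\ge1$, $\epsilon\le\epsilon_0$ and $n=L^D\ge\epsilon^{-C}$. Suppose a learner reaches the accuracy of Theorem III.2 with probability at least $3/4$ on every zero-temperature analytic phase of $n$ qubits with constant $A$ and $\Phi=\mathcal C$. Then it uses at least $e^{c\log^2(1/\epsilon)}$ samples, even if it may measure them jointly.

### B. Learning a Quantum Superfluid

The quantum rotor model, which describes an array of Josephson junctions, has an angle $\theta_u$ at each site and Hamiltonian

$$H(J)=-\frac12\sum_{u}\partial_{\theta_u}^2+\sum_{e}J_e\big(1-\cos(d\theta)_e\big).$$

Here $e$ runs over the edges of $\Lambda$, with open boundary conditions, and $(d\theta)_e$ is the angle difference along $e$. For large uniform $J$ and $D\ge2$ the model has long-range phase order in its ground state [25], which is the setting of a gapless Goldstone mode. Our proofs do not use this fact.

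Let $\Gamma_r$ be the set of nonzero integer functions $\gamma$ on edges with $\|\gamma\|_1\le r$ and support of diameter at most $r$. The observables are the local phase correlations $O_\gamma=\cos\langle\gamma,d\theta\rangle$ for $\gamma\in\Gamma_r$. One measurement of all the angles evaluates all of them.

**Theorem III.4 (Analyticity of the Superfluid Ground State).** For $D\ge2$ and $r\ge1$ there are $J_0,c>0$ with the following property. For all $\bar J\ge J_0$ and $L\ge2$, the ground state energy $F(J,y)$ extends holomorphically to the polydisc

$$|J_e-\bar J|<c\bar J,\qquad |y_\gamma|<c\bar J,$$

and $|F|\le C(D,r,\bar J)\,n$ there.

**Corollary III.5 (Learning the Superfluid).** Fix $J_1\ge J_0$. Let $\Phi$ consist of all $J$ for which some $\bar J\in[J_0,J_1]$ satisfies $\max_e|J_e-\bar J|\le c\bar J/2$. Fix an interval $I$ of positive length such that all $J$ with entries in $I$ lie in $\Phi$, and draw the training couplings independently and uniformly from $I$. Then the conclusion of Theorem III.2 holds on all of $\Phi$, with $C=C(D,r,J_1,I)$.

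*Proof.* The set $\Phi$ is convex and bounded. Finitely many polydiscs from Theorem III.4, chosen independently of $L$, cover a neighbourhood of $\Phi\times\{0\}$. The extensions agree on overlaps, since each overlap is convex and contains real points. Rescale $I$ to $[-1,1]$ and apply Lemma II.2. ∎

## IV. The Learning Procedure and Proof Outline

### A. The Learning Procedure

Divide $\Lambda$ into boxes of side about $\ell=\mathrm{poly}(1/\epsilon)$, and let $B(v)$ be the box to which $O_v$ is attached. Let $p_\alpha$ be the products of Legendre polynomials that are orthonormal on $\mathcal C$. For each multi-index $\alpha$ supported in $B(v)$ and of degree $|\alpha|\le k=O(\log(1/\epsilon))$, compute

$$\tilde f_{v,\alpha}=\frac1N\sum_{i=1}^No_v^{(i)}\,p_\alpha(X^{(i)}).$$

For $x\in\mathcal C$ the prediction is

$$\hat f_v(x)=\sum_\alpha c_{|\alpha|}\,\tilde f_{v,\alpha}\,p_\alpha(x),\tag{1}$$

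with explicit weights $c_i\in[0,1]$. For a query outside the cube, we evaluate (1) at $O(\log(1/\epsilon))$ points near the start of the path and take a fixed linear combination of the results.

### B. Proof Outline

**Locality from Convexity.** Cutting the lattice into boxes changes the free energy by $O(n/\ell)$. With bounded susceptibility, this implies that parameters outside $B(v)$ affect $f_v$ by $O(\ell^{-1/2})$ on average over $v$.

**From Random Points to Every Point.** Damping the degree-$i$ Legendre coefficients by $s^i$ interpolates between the training average at $s=0$ and the value $f(x)$ at $s=1$. For complex $s$ near $[0,1]$, this operation is still an average of $f$ under a probability measure, now on complex parameters. It is therefore bounded independently of $m$. As a result, $k$ Taylor coefficients at $s=0$ determine $f(x)$ to accuracy $e^{-\Omega(k)}$. Each observable needs $\ell^{O(k)}=e^{O(\log^2(1/\epsilon))}$ Legendre coefficients.

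**The Lower Bound.** We build a chain whose ground state reveals a hidden bit with amplitude proportional to a product of $k$ averages, each of $2^k$ parameters. This amplitude is $2^{-\Theta(k)}$ at $x=(1,\dots,1)$ and $2^{-\Omega(k^2)}$ at a typical point.

**The Superfluid.** We write the path integral as an integral of local factors, each of which is a Gaussian plus a small complex mixture of Gaussians. Resampling one mixture variable preserves the cone of holomorphic functions with positive real part. A Doeblin argument on this cone shows that the integral cannot vanish.

## V. Relation to Learning from Other Definitions of Phase

### A. Gapped, Clustering and Lindbladian Phases

The sample bound of [5] is of order $e^{O(\log^{D+1}(1/\epsilon))}$, up to logarithms of $n$, and needs training data spread over the phase. The power in Theorem III.2 is $2$ in every dimension, and a small cube of data suffices.

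Neither theorem contains the other. The result of [5] covers non-equilibrium states and controls each local observable separately. We treat equilibrium states and control the average over sites. For extensive observables the two guarantees have the same form.

### B. An Example with a Fermi Surface

Let $W$ be a real finite-range hopping matrix between two sublattices, with rows of Euclidean norm at most one. Put

$$O_a=\sum_bW_{ab}(c_a^\dagger c_b+c_b^\dagger c_a),\qquad H(t)=\sum_at_aO_a,\qquad t_a\in[t_-,t_+]\subset(0,\infty).$$

At uniform $t$ this includes the half-filled square-lattice metal. The ground state energy is $E(t)=-\operatorname{tr}(W^{\mathsf T}t^2W)^{1/2}$, where $t$ is read as a diagonal matrix.

If $|\arg t_a|<\pi/4$ for all $a$, then $W^{\mathsf T}t^2W$ has positive definite real part on $(\ker W)^\perp$. Hence $E$ is holomorphic there, with $|E|\le n\|W\|\max_a|t_a|$. Since $F(t,y)=E(t+y)$, Lemma II.2 applies. Splitting the $O_a$ into boundedly many commuting classes and measuring a random class gives the required data. The local hopping energies are therefore learnable.

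## VI. Conclusions and Discussion

Uniform analyticity and bounded susceptibility are enough to learn a phase in the site-averaged sense. The worst-case number of random samples is $e^{\Theta(\log^2(1/\epsilon))}$, and the hypotheses hold in an interacting quantum superfluid.

### A. Future Work and Related Questions

**Individual Observables.** Our locality argument is an average over sites. We do not know whether a pointwise form of Definition II.1 gives a guarantee for each $O_v$.

**Stronger Hypotheses and Chosen Samples.** Theorem III.3 concerns random samples and Definition II.1. It leaves open whether fewer samples suffice under the stronger hypothesis of Lemma II.2, or when the learner chooses the parameters.

**Other Goldstone Phases.** Theorem III.4 does not reach the transition to the insulator. It also does not cover non-abelian symmetry or the Kosterlitz–Thouless phase.

---

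# Supplementary Material

## Appendix A: Toolbox

In Appendices A and B, constants depend only on $D$ and $A$ unless stated otherwise, and may change from line to line.

**Lemma A.1 (Stable Continuation).** Let $\eta\in(0,1]$ and $0<s_0\le\eta/(8e)$. There is $C=C(A,\eta,s_0)$ such that for each $\epsilon\le1/2$ one can choose integers $1\le k\le K\le C\log(1/\epsilon)$ and weights $c_0,\dots,c_k\in[0,1]$ with the following properties. Let $g(s)=\sum_ig_is^i$ take values in a finite-dimensional normed space.

(a) If $g$ is holomorphic and bounded by $A$ within distance $\eta$ of $[0,1]$, then $\|g(1)-\sum_{i\le k}c_ig_i\|\le\epsilon$.

(b) Suppose $\|g_i\|\le2A\eta^{-i}$ for all $i$. If a polynomial $p=\sum_i p_is^i$ of degree at most $K$ satisfies $\|p-g\|\le\epsilon^C$ at the nodes $js_0/K$, $0\le j\le K$, then $\sum_{i\le k}\|p_i-g_i\|\le\epsilon$.

*Proof.* (a) Put $\varphi(z)=\log(1-az)/\log(1-a)$. For $a<1$ close enough to $1$, this maps the closed unit disc, and hence a slightly larger disc, into the $\eta$-neighbourhood of $[0,1]$. It has nonnegative Taylor coefficients, $\varphi(0)=0$ and $\varphi(1)=1$.

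The degree-$k$ Taylor polynomial of $g\circ\varphi$, evaluated at $1$, is therefore within $Ce^{-k/C}$ of $g(1)$. It equals $\sum_ic_ig_i$, where $c_i\in[0,1]$ is the sum of the coefficients of $\varphi^i$ up to degree $k$. Take $k$ to be a large multiple of $\log(1/\epsilon)$.

(b) At the nodes, $g$ is within $2A(8e)^{-K}$ of its degree-$K$ Taylor polynomial. On $|s|=s_0$, the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{j=0}^K\frac{(2K)^K}{j!\,(K-j)!}\le(4e)^K.$$

Cauchy's estimate gives $\|p_i-g_i\|\le s_0^{-i}\big((4e)^K\epsilon^C+2A\,2^{-K}\big)$. Take $K$ to be a large multiple of $k$, and then $C$ large. ∎

Write $f_\alpha=\mathbb E[f(X)p_\alpha(X)]$ for the Legendre coefficients of $f$.

**Lemma A.2 (Dimension-Free Damping).** There is $\eta=\eta(A)\in(0,1]$ such that, for every $x\in\mathcal C$, the function

$$\mathcal G(s_1,\dots,s_m)=\sum_\alpha s^\alpha f_\alpha\,p_\alpha(x)$$

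is holomorphic and satisfies $\|\mathcal G\|_{\rm av}\le A$ when each $s_j$ is within $2\eta$ of $[0,1]$. For $s\in[0,1]^m$ it is the average of $f$ under a product probability measure on $\mathcal C$ whose $j$-th factor depends only on $(s_j,x_j)$.

*Proof.* Consider first one variable. Let $U$ be the $1/A$-neighbourhood of $[-1,1]$. Let $\mathcal K\subset U$ be a filled ellipse with foci $\pm1$ and semi-axes summing to $R>1$. By Bernstein's approximation theorem, the Legendre coefficients of a holomorphic $g$ on $U$ obey $|g_i|\le CR^{-i}\sup_{\mathcal K}|g|$. Since $|p_i|\le\sqrt{2i+1}$ on $[-1,1]$, the functional $T_sg=\sum_is^ig_ip_i(x)$ satisfies

$$|T_sg-T_{s'}g|\le C|s-s'|\sup_{\mathcal K}|g|\qquad(|s|,|s'|\le\sqrt R).$$

For $s'\in[0,1]$, $T_{s'}$ is a probability measure on $[-1,1]$. Indeed, $T_{s'}g$ is the harmonic extension of the zonal function $g(\cos\vartheta)$ to the unit ball of $\mathbb R^3$, evaluated at radius $s'$ and $\cos\vartheta=x$.

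Choose a conformal map $w$ from $U$ onto a centred disc of radius larger than $1$, with $|w|\le r_0<1$ on $\mathcal K$. Put $\Delta=T_s-T_{s'}$, so that $\Delta(1)=0$. On the circle $|w|=1$, consider the real density

$$\int P(z,w)\,T_{s'}(dz)+2\operatorname{Re}\sum_{l\ge1}\Delta(w^l)\,\bar w^{\,l},$$

where $P(z,\cdot)$ is the Poisson kernel at the point $w(z)$. This density agrees with $T_s$ on every power of $w$, and hence on every holomorphic $g$. It is at least $\frac{1-r_0}{1+r_0}-C|s-s'|$. So $T_s$ is a probability measure on this circle whenever $s$ is within some fixed distance $2\eta$ of $[0,1]$.

The series for $\mathcal G$ converges absolutely by the coefficient bound, applied in each variable. It is the tensor product of these functionals applied to $f$. It is thus an average of $f$ over points of $U^m$, where $\|f\|_{\rm av}\le A$. ∎

## Appendix B: Learning Analytic Phases of Matter

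Partition $\Lambda$ into boxes with sides between $\ell$ and $2\ell$, using a single box if $L\le2\ell$.

**Lemma B.1 (Localising Expectation Values).** Let $x\in\mathcal C$. For each box $B$, let $x^B\in\mathcal C$ agree with $x$ on the parameters attached to $B$. Then

$$\frac1n\sum_v\big|f_v(x)-f_v(x^{B(v)})\big|\le C\ell^{-1/2}.$$

*Proof.* Put $\tau=\ell^{-1/2}/A$ and $y_v=\tau\operatorname{sign}\big(f_v(x)-f_v(x^{B(v)})\big)$. Let $y^B$ equal $y$ on $B$ and zero elsewhere. Let $F_B$ be the free energy of the terms attached to $B$ and supported in $B$.

Deleting terms changes a free energy by at most the sum of their norms. Cutting $B$ from its complement, and then using the variational principle, gives

$$F_B(x,y)-F_B(x,0)-C|B|/\ell\le F(x^B,y^B)-F(x^B,0)\le y^B\cdot f(x^B).$$

Cutting all the boxes apart, and then using condition 3, gives

$$\sum_B\big(F_B(x,y)-F_B(x,0)\big)\ge F(x,y)-F(x,0)-Cn/\ell\ge y\cdot f(x)-An\tau^2-Cn/\ell .$$

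Hence $\tau\sum_v|f_v(x)-f_v(x^{B(v)})|\le An\tau^2+Cn/\ell$. Divide by $n\tau$. ∎

**Proposition B.2 (Learning on the Training Cube).** Theorem III.2 holds with the supremum restricted to $x\in\mathcal C$.

*Proof.* Fix $x\in\mathcal C$. Take $\eta$ from Lemma A.2, and take $k,K,c_i$ from Lemma A.1 with $s_0=\eta/(8e)$. Let $G(s)=\mathcal G(s,\dots,s)$. Let $g_v(s)$ be the value of $\mathcal G_v$ when $s_j=s$ on $B(v)$ and $s_j=0$ elsewhere. Then $G(1)=f(x)$, and the Taylor coefficients of $g$ are

$$g_{i,v}=\sum_{|\alpha|=i,\ \operatorname{supp}\alpha\subseteq B(v)}f_{v,\alpha}\,p_\alpha(x).$$

Cauchy's estimate gives $\|G_i\|_{\rm av}\le A\eta^{-i}$. The same bound holds for $g_i$. To see this, give each box an independent uniform phase $\omega_B$, and set $s_j=\eta\omega_B$ on $B$. Then

$$g_{i,v}=\eta^{-i}\,\mathbb E\big[\bar\omega_{B(v)}^{\,i}\,\mathcal G_v(s)\big],$$

so $\|g_i\|_{\rm av}\le\eta^{-i}\,\mathbb E\|\mathcal G(s)\|_{\rm av}\le A\eta^{-i}$.

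For $s\in[0,1]$, the numbers $G_v(s)$ and $g_v(s)$ are averages of $f_v$ under product measures that agree on $B(v)$. Draw a point from the first measure, and for each box resample the coordinates outside it uniformly. Lemma B.1 then gives $\|G(s)-g(s)\|_{\rm av}\le C\ell^{-1/2}$.

Choose $\ell=\lceil\epsilon^{-C}\rceil$ with $C$ large. Apply Lemma A.1(b) to $G-g$ with $p=0$, and Lemma A.1(a) to $G$. We obtain

$$\Big\|f(x)-\sum_{i\le k}c_ig_i\Big\|_{\rm av}\le2\epsilon\qquad\text{for every }x\in\mathcal C.$$

The estimator (1) is this sum with empirical coefficients. For each $v$ it uses at most $\mathcal N=(1+A(2\ell)^D)^k$ multi-indices, and $|p_\alpha|\le2^k$ on $\mathcal C$. Its additional error is therefore at most $2^k\,\Xi$, uniformly in $x$, where

$$\Xi=\frac1n\sum_v\sum_\alpha|\tilde f_{v,\alpha}-f_{v,\alpha}|.$$

We have $\mathbb E\,\Xi\le A^2\mathcal N/\sqrt N$. Changing one sample changes $\Xi$ by at most $2^{k+1}A^2\mathcal N/N$. By McDiarmid's inequality, $2^k\Xi\le\epsilon$ with probability at least $1-\delta$ once

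$$N\ge C\,16^k\mathcal N^2\epsilon^{-2}\log(2/\delta).$$

Since $\mathcal N=e^{O(\log^2(1/\epsilon))}$, this has the required form. Training costs $O(nk\mathcal NN)$ operations and a prediction costs $O(nk\mathcal N)$. Finally replace $\epsilon$ by $\epsilon/3$. ∎

*Proof of Theorem III.2.* Parameterise the path from $0$ to $x$ as an $A$-Lipschitz map on $[0,1]$. Let $\gamma$ be its Bernstein polynomial of degree $\lceil A^4\rceil$. Then $\gamma$ has the same endpoints, is $A$-Lipschitz on $[0,1]$, and stays within $1/(2A)$ of the path.

The coefficients of $\gamma$ are bounded in $\ell^\infty$ in terms of $A$. Hence $g=f\circ\gamma$ is holomorphic and bounded by $A$ within some distance $\eta'=\eta'(A)\le1$ of $[0,1]$.

Apply Lemma A.1 with $\eta'$ and $s_0=\min\{1/A,\eta'/(8e)\}$. At all the nodes, $\gamma(s)\in\mathcal C$. Proposition B.2, run at accuracy $\epsilon^C$, estimates $g$ at these nodes simultaneously for all queries. Let $p$ interpolate the estimates, and output $\sum_{i\le k}c_ip_i$. By Lemma A.1 the error is at most $2\epsilon$. Replacing $\epsilon$ by $(\epsilon/2)^C$ changes only the constant in the exponent. ∎

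## Appendix C: The Lower Bound

*Proof of Theorem III.3.* We use a one-particle, non-unitary version of the history state construction [26].

**The chain.** Let $R=2^k$ and $T=kR$, and let $\sigma\in\{0,1\}$ be a hidden bit. For $1\le j\le T$ define linear maps on $\mathbb C^2$ by

$$M_j(a,b)=\begin{cases}\big(a,\ b+x_ja/(8R)\big)&R\nmid j,\\[2pt] \big(b+x_ja/(8R),\ 0\big)&R\mid j,\end{cases}$$

and multiply $M_T$ by $\sigma$. For $\psi=(\psi_0,\dots,\psi_T)$ with $\psi_j=(a_j,b_j)$, put

$$Q(\psi)=|b_0|^2+\sum_{j=1}^T\|\psi_j-M_j\psi_{j-1}\|^2 .$$

The kernel of $Q$ is spanned by the vector $\Omega$ with $\Omega_0=(1,0)$ and $\Omega_j=M_j\Omega_{j-1}$. Its last entry is $(a_T,0)$ with

$$a_T=\sigma\prod_{i=1}^k\frac{\bar x_i}{8},$$

where $\bar x_i$ is the mean of the $i$-th group of $R$ parameters.

For $x\in\mathcal C$, every product of consecutive $M_j$ has norm at most $2$. Solving the recursion and using Cauchy–Schwarz gives $\|\psi-a_0\Omega\|^2\le4(T+1)^2Q(\psi)$. So the nonzero eigenvalues of $Q$ are at least $1/n_0$, where $n_0=4(T+1)^2$.

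Take the free-fermion Hamiltonian with one-particle operator $Q-1/(2n_0)$. By the Jordan–Wigner transformation, it is a chain of $2(T+1)$ qubits with bounded finite-range terms, each depending on at most one parameter. Its unique ground state has one particle in the mode $\Omega$, and its gap is at least $1/(2n_0)$. The observable $O$ is the occupation of the mode $a_T$.

Cut a Hamiltonian path through $\Lambda$ into $n'=\lfloor n/n_0\rfloor$ segments of $n_0$ sites and a remainder. Place one chain in each segment, with its own parameters and hidden bit. Pin the other qubits by on-site fields.

**The family is an analytic phase.** Condition 1 is immediate. For each chain,

$$f=\frac{a_T^2}{\sum_j(a_j^2+b_j^2)},$$

where $(a_j,b_j)=\Omega_j$. For complex $|x_j|\le2$, the first $R$ entries $a_j$ equal $1$, and the other terms of the denominator have total modulus at most $2R/15$. The denominator thus has modulus in $[R/2,2R]$, which gives condition 2.

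A unit vector at angle $\vartheta$ from the ground state has energy, under $H+yO$, at least

$$F(x,0)+yf+\frac{\sin^2\vartheta}{2n_0}-|y\sin\vartheta|\ \ge\ F(x,0)+yf-\frac{n_0y^2}2 .$$

Summing over the $n'$ chains gives condition 3 with an absolute constant.

**Learning reveals the bits.** At $x=(1,\dots,1)$ we have $f=0$ if $\sigma=0$, and $f\ge f_*:=64^{-k}/(2R)$ if $\sigma=1$. Let $k$ be the largest integer with $\epsilon\le f_*/(40n_0)$. Then $k=\Theta(\log(1/\epsilon))$ and $n_0\le\epsilon^{-C}\le n$.

Draw the bits independently and uniformly, and guess each one by comparing its prediction with $f_*/2$. When the learner succeeds, at most $2n\epsilon/f_*\le n'/10$ guesses are wrong. The expected fraction of wrong guesses is therefore at most $1/4+1/10$.

On the other hand, fix all the bits but one. The two possible vectors $\Omega$ differ only in their last entry. So the two versions of one sample have trace distance at most $\mathbb E\prod_i|\bar X_i|\le R^{-k/2}$. Any guess from $N$ samples is then wrong with probability at least $(1-NR^{-k/2})/2$. Comparing the two bounds gives $N\ge0.3\cdot2^{k^2/2}$. ∎

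## Appendix D: Non-Vanishing of Perturbed Gaussian Integrals

The notation of Appendices D and E is independent of that in Appendices A–C.

For a finite-dimensional real space $V$, let $\mathfrak D(V)$ be the set of complex quadratic forms on $V$ with positive definite real part. A *step* is a move

$$Q\longmapsto Q+(t-1)X^2,$$

where $X$ is a real linear form with $X^2\le\operatorname{Re}Q$, and $\operatorname{Re}t>0$. The result lies in $\mathfrak D(V)$. The *cost* of the step is

$$K(t)=\frac{1+|w|}{1-|w|},\qquad w=\frac{t-1}{t+1}.$$

Thus $K(t)=1/t$ for $t\in(0,1]$, and $K(\operatorname{Re}t)\le K(t)$. A *chain* is a finite, possibly empty, sequence of steps. Its cost $K$ is the product of their costs.

For real positive definite $Q$ and a function $v$ on $V$, define

$$\|v\|_Q=\inf\Big\{\int K^2\,d|\nu|\ :\ v=\int e^{-Q'/2}\,d\nu\Big\}.$$

Here $\nu$ is a complex measure on chains starting at $Q$, and $Q'$ is the endpoint of the chain. This quantity obeys the triangle inequality. If a real form $Q'$ is reached from $Q$ at cost $K$, then $\|v\|_Q\le K^2\|v\|_{Q'}$. The representations used below are explicit, so they can be integrated over parameters.

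**Theorem D.1 (Non-Vanishing).** Let $T_i:\mathcal S\to V_i$, for $1\le i\le M$, be jointly injective linear maps between finite-dimensional real spaces. Let $Q_i$ be real positive definite forms, and suppose $\|F_i-e^{-Q_i/2}\|_{Q_i}<1/4$ for every $i$. Then

$$\int_{\mathcal S}\prod_iF_i(T_ik)\,dk\neq0 .$$

*Proof.* We begin with two bounds for a chain from $Q$ to $Q'$ of cost $K$. First, if $\phi$ is holomorphic on $\mathfrak D(V)$ with $\operatorname{Re}\phi\ge0$, then

$$|\phi(Q')-\phi(Q)|\le(K-1)\operatorname{Re}\phi(Q).\tag{2}$$

For one step this is Carathéodory's inequality in the variable $w$. It implies $\operatorname{Re}\phi(Q')\le K\operatorname{Re}\phi(Q)$, so the general case follows by induction.

Second, on $\mathfrak D=\prod_i\mathfrak D(V_i)$ let $\mathsf Q$ be the matrix of $\sum_iQ_i'\circ T_i$, and put

$$G=\int_{\mathcal S}e^{-\langle k,\mathsf Qk\rangle/2}\,dk=\det(\mathsf Q/2\pi)^{-1/2}.$$

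This is holomorphic and has no zeros. Along a step in one argument, $\det\mathsf Q$ is affine in $t$ and nonzero for $\operatorname{Re}t>0$. So $G^2$ is constant, or proportional to $1/(t+b)$ with $\operatorname{Re}b\ge0$. The latter function has positive real part. Carathéodory's inequality then shows that a chain of cost $K$ in one argument multiplies $|G|$ by at most $K$, whatever the other arguments are.

Write $F_i=\int e^{-Q'/2}d\nu_i'$, where $\nu_i'=\delta_{Q_i}+\nu_i$ and $\int K^2d|\nu_i|\le1/4$. For bounded holomorphic $\phi$ on $\mathfrak D$, put

$$\mu(\phi)=\int\phi\,G\,d\nu_1'\cdots d\nu_M'.$$

This functional is bounded in the supremum norm, and the integral in the theorem is $\mu(1)$. Fubini's theorem applies because the real parts of a chain form a chain of no greater cost.

Define the heat-bath operators

$$E_i\phi=\frac{\int\phi\,G\,d\nu_i'}{\int G\,d\nu_i'}.$$

A subscript $i$ on $\phi$ or $G$ will mean that the $i$-th argument is set to $Q_i$. The denominator has modulus at least $\frac34|G_i|$. So $E_i$ preserves bounded holomorphic functions, $E_i1=1$, and $\mu(E_i\phi)=\mu(\phi)$. If $\operatorname{Re}\phi\ge0$, the two bounds give

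$$|E_i\phi-\phi_i|\le\tfrac43\int K(K-1)\,d|\nu_i|\ \operatorname{Re}\phi_i\le\tfrac13\operatorname{Re}\phi_i .$$

Let $E=E_1\cdots E_M$, let $p=(2/3)^M$, and let $\phi_*=\phi(Q_1,\dots,Q_M)$. Then $\operatorname{Re}\phi\ge0$ implies $\operatorname{Re}E\phi\ge p\operatorname{Re}\phi_*$ everywhere. Applying this to $\|\phi\|_\infty-e^{i\vartheta}\phi$ for all $\vartheta$ gives

$$\|E\phi-p\phi_*\|_\infty\le(1-p)\|\phi\|_\infty$$

for every bounded holomorphic $\phi$.

Suppose $\mu(1)=0$. Then $\mu(\phi)=\mu(E\phi-p\phi_*)$, so $\|\mu\|\le(1-p)\|\mu\|$, and $\mu$ vanishes on all bounded holomorphic functions. The eigenvalues of $\mathsf Q$ have positive real part. Hence $\phi_s=G^{-1}\det(1+s\mathsf Q)^{-1}$ is bounded and holomorphic for each $s>0$, and $|\det(1+s\mathsf Q)|\ge1$. By dominated convergence,

$$\lim_{s\to0}\mu(\phi_s)=\prod_i\Big(1+\int d\nu_i\Big)\ne0 .$$

This is a contradiction. ∎

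The next lemma shows that smooth even perturbations have finite norm. Put $[v]_N=\max_{|\alpha|\le N}\sup_X(1+|X|)^N|\partial^\alpha v(X)|$.

**Lemma D.2 (Even Functions as Gaussian Mixtures).** Let $Q$ be real and positive definite.

(a) If $\omega$ is a real linear form with $\omega^2\le R^2Q$, where $R\ge1$, and if $|z|\le1$, then
$$\|e^{-Q/2}\cos\omega\|_Q\le CR^8,\qquad\|e^{-Q/2}(e^{z\cos\omega}-1)\|_Q\le C|z|R^8 .$$

(b) If $X=(X_1,\dots,X_d)$ are real linear forms with $|X|^2\le Q$, and $v$ is a smooth function on $\mathbb R^d$ with $v(-X)=v(X)$, then
$$\|e^{-(Q-|X|^2)/2}\,v(X)\|_Q\le C_d\,[v]_{5d+10}.$$

*Proof.* (a) The even Hermite functions can be normalised by the Laguerre generating function

$$\sum_{l\ge0}\ell_l(X)w^l=(1-w)^{-1/2}\exp\Big(-\frac{1+w}{1-w}\frac{X^2}2\Big).$$

They satisfy $\|\ell_l\|_2^2=\Gamma(l+\frac12)/l!$ and $\mathcal H\ell_l=(4l+1)\ell_l$, where $\mathcal H=-\partial^2+X^2$. An even Schwartz function $v=\sum_lv_l\ell_l$ therefore has $|v_l|\le C(l+1)^{-15/4}\|\mathcal H^4v\|_2$.

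Cauchy's formula on $|w|=1-1/(l+2)$ writes $\ell_l$ as a mixture of functions $e^{-tX^2/2}$, with total variation at most $e\sqrt{l+2}$ and $K(t)=2l+3$. Since $\sum_l(l+1)^{5/2-15/4}<\infty$,

$$\|e^{-(Q-X^2)/2}v(X)\|_Q\le C\|\mathcal H^4v\|_2\qquad\text{whenever }X^2\le Q.$$

Take $X=\omega/R$, and take $v$ to be $e^{-X^2/2}\cos RX$ or $e^{-X^2/2}(e^{z\cos RX}-1)$.

(b) Use a smooth radial partition of unity to write $v=\sum_{j\ge0}v_j$, with $1+|X|$ of order $2^j$ on the support of $v_j$. Put $t=4^{-j}$ and $N=5d+10$. Fourier inversion for the even function $e^{t|X|^2/2}v_j$ gives

$$v_j=e^{-t|X|^2/2}\int u_j(\omega)\cos(\omega\cdot X)\,d\omega,\qquad\int(1+|\omega|)^8|u_j|\,d\omega\le C_d\,2^{-j(N-d)}[v]_N .$$

The form $Q_j=Q+(t-1)|X|^2$ is reached in $d$ steps of total cost $t^{-d}$, and $(\omega\cdot X)^2\le t^{-1}|\omega|^2Q_j$. By (a), the $j$-th piece has norm at most

$$C_d\,t^{-2d-4}\,2^{-j(N-d)}[v]_N=C_d\,4^{-j}[v]_N.$$

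Sum over $j$. ∎

## Appendix E: Analyticity of the Superfluid Ground State

Constants $C$ now depend only on $D$ and $r$. We first fix a small number $\varrho=\varrho(D,r)$, then small numbers $\lambda,c,\delta$, and finally a large $J_0$. Put

$$\kappa=\lambda\sqrt{\bar J},\qquad a=\lambda/\sqrt{\bar J},\qquad\sigma=\varrho^2\kappa .$$

Throughout, $|J_e-\bar J|<c\bar J$ and $|y_\gamma|<c\bar J$.

### 1. The Path Integral

An *interaction* is either an edge, with $\gamma=\mathbf 1_e$ and $J_\gamma=J_e$, or a source $\gamma\in\Gamma_r$, with $J_\gamma=-y_\gamma$. Up to the additive constant $\sum_\gamma y_\gamma$, the Hamiltonian with sources is

$$H'=-\tfrac12\sum_u\partial_{\theta_u}^2+\sum_\gamma J_\gamma\big(1-\cos\langle\gamma,d\theta\rangle\big).$$

For an integer $T\ge L$, define

$$Z_T=\langle1,e^{-TaH'}\Omega\rangle,\qquad\Omega(\theta)=\exp\Big(-\kappa\sum_e\big(1-\cos(d\theta)_e\big)\Big).$$

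We will show that $Z_T\ne0$.

By the Feynman–Kac formula, $Z_T$ is an expectation over uniform initial angles and independent Brownian motions $\xi_{u,i}$ on $[0,1]$, where

$$\theta_u\big((i+\tau)a\big)=\theta_u(ia)+\sqrt a\,\xi_{u,i}(\tau).$$

Replace each $\xi_{u,i}$ by its polygonal interpolation with $P\ge3$ equal pieces, and call the result $Z$. As $P\to\infty$, $Z$ converges to $Z_T$ locally uniformly in $(J,y)$. Both are positive for real parameters. By Hurwitz's theorem, it suffices to prove $Z\ne0$ with constants independent of $P$.

Polygonal paths form a Euclidean space with $|\xi|^2=\int_0^1\dot\xi^2$, and their weight is $e^{-|\xi|^2/2}$. We have $|\xi(\tau)|\le|\xi|$. The decomposition $\xi(\tau)=\tau\xi(1)+B(\tau)$ into an endpoint and a bridge is orthogonal.

Let $\hat\Lambda=\Lambda\times\{0,\dots,T\}$, a box of dimension $D+1\ge3$, with coboundary operator $d$. We lift the angle differences to a real 1-form $\eta$ on $\hat\Lambda$. On time-like edges, put $\eta=\sqrt a\,\xi(1)$. On space-like edges, insert the identity

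$$1=\sum_{m\in\mathbb Z}\chi(d\theta+2\pi m),\qquad\chi(\eta)=\sqrt{\frac\kappa{2\pi}}\int_{-\pi}^{\pi}e^{-\kappa(\eta-s)^2/2}\,ds,$$

and put $\eta=d\theta+2\pi m$. Since the box is contractible, unfolding the angles gives

$$Z=\text{const}\cdot\sum_q\int_{\{d\eta=2\pi q\}}d\eta\int dB\ \Psi(\eta,B).\tag{3}$$

Here $q$ runs over closed integer 2-forms, which describe the vortices, and $\Psi$ is the product of all the weights. Prefactors written as const are positive and independent of $(J,y)$.

For an interaction $\gamma$ and a time $i<T$, let $\eta_i$ be the restriction of $\eta$ to that time slice, and put

$$X=\sqrt\kappa\,\langle\gamma,\eta_i\rangle,\qquad\zeta=\varrho\,\langle\gamma,d\xi_{\cdot,i}\rangle,\qquad V(X)=\frac{J_\gamma}{\bar J}\,\kappa\Big(1-\cos\frac X{\sqrt\kappa}\Big).$$

Define the *interaction factor*

$$\psi(X,\zeta)=\varphi(X)\,e^{-|\zeta|^2/2}\exp\Big(-\int_0^1V\big(X+\tfrac\lambda\varrho\zeta(\tau)\big)d\tau\Big),\tag{4}$$

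with $\varphi(X)=\chi(X/\sqrt\kappa)e^{X^2/100}$ for an edge and $\varphi(X)=e^{-\varrho^2X^2/2}$ for a source. Because of $\Omega$, each space-like edge at time $T$ also carries a factor (4), with $J_\gamma=\bar J$ and evaluated at $\zeta=0$. Then

$$\Psi=e^{-\sigma|d\eta|^2/2}\,e^{-M(\eta)/2}\,e^{-M'(B)/2}\prod\psi,$$

where

$$M(\eta)=\frac\kappa{50}\sum_{\text{space}}\eta_e^2+\frac\kappa{\lambda^2}\sum_{\text{time}}\eta_e^2-\sigma|d\eta|^2-\varrho^2\sum_{\text{sources}}X^2-\sum\zeta(1)^2,$$

$$M'(B)=\sum|B_{u,i}|^2-\sum|B'|^2 .$$

The last sum in each line runs over the interaction factors, and $B'$ is the bridge of $\zeta$.

Fix $\varrho$ so small that, for all $\lambda\le1$, the form $M'$ is positive definite and the matrix of $M$ is strictly diagonally dominant with positive diagonal. Then $M$ is a sum of squares of linear forms, each involving one edge or two nearby edges.

List these forms, together with all the forms $X$ and $\zeta(1)$, as $\langle g_b,\eta\rangle$ for $b\in\mathcal B$. Each $g_b$ has support of bounded diameter and entries at most $C\sqrt\kappa/\lambda$. Boundedly many of them meet any edge.

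Fourier transform each factor in these variables, keeping the bridges fixed, and call the dual variables $k_b$. Put $j(k)=\sum_bk_bg_b$, and let $\mathcal S$ be the space of $k$ for which $j(k)$ is orthogonal to all exact 1-forms. The integral of a Schwartz function over an affine subspace is the integral of its Fourier transform over the orthogonal complement, weighted by a phase. So (3) becomes

$$Z=\text{const}\int_{\mathcal S}dk\int dB\ e^{-M'(B)/2}\prod e^{-k_b^2/2}\ \prod\hat\psi(k_b,k_{b'},B')\ \Theta(j(k)),\tag{5}$$

$$\Theta(j)=\sum_qe^{-2\pi^2\sigma|q|^2}e^{2\pi i\langle m_q,j\rangle}.$$

Each $k_b$ occurs in exactly one of the Gaussian or interaction factors. The 1-form $m_q$ is any solution of $dm_q=q$, and the choice does not matter on $\mathcal S$.

### 2. The Vortices

**Lemma E.1 (Vortex Expansion).** For $\sigma$ large and $j$ orthogonal to the exact 1-forms,

$$\Theta(j)=\exp\sum_\alpha z_\alpha\cos\big(2\pi\langle m_\alpha,j\rangle\big).$$

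Each index $\alpha$ has an integer size $s\ge1$ and an associated box of diameter at most $Cs$ that supports $m_\alpha$. Moreover, $|z_\alpha|\le e^{-\sigma s}$ and $\|m_\alpha\|_\infty\le Cs^C$. At most $C^s$ indices of size $s$ have a box containing a given edge.

*Proof.* Call two plaquettes adjacent if they lie in a common 3-cell. A *polymer* is a nonzero closed integer 2-form with connected support. Two polymers are incompatible if their supports contain adjacent plaquettes. Every closed $q$ is uniquely a sum of compatible polymers. So $\Theta$ is a polymer partition function, with activities $|w(q)|\le e^{-2\pi^2\sigma\|q\|_1}$.

We use the Kotecký–Preiss theorem [27] in the following form. Suppose $\sum_{q'}|w(q')|e^{\|q'\|_1}\le\|q\|_1$ for every polymer $q$, where the sum is over $q'$ incompatible with $q$. Then the partition function is the exponential of the absolutely convergent cluster series. Furthermore, the clusters containing $q$ have total absolute weight at most $|w(q)|e^{\|q\|_1}$.

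At most $C^s$ polymers with $\|q\|_1=s$ contain a given plaquette. For large $\sigma$, the criterion therefore holds even for the activities $|w(q)|e^{\sigma\|q\|_1}$.

Group the clusters by $\alpha=(Y,q,s)$, where $Y$ is the union of the supports, $q$ is the sum of the polymers, and $s$ is the sum of their $\ell^1$-norms. Each group contributes $z_\alpha e^{2\pi i\langle m_q,j\rangle}$ with $|z_\alpha|\le e^{-\sigma s}$. The symmetry $q\mapsto-q$ replaces exponentials by cosines. The set $Y$ is connected and $|Y|,\|q\|_1\le s$, so at most $C^s$ indices of size $s$ have a given plaquette in $Y$.

It remains to choose $m_\alpha$ with $dm_\alpha=q$. Let $U$ be the smallest box containing $Y$. If $U$ meets two opposite faces of $\hat\Lambda$, then $L\le Cs$, and we enlarge $U$ to $\Lambda$ times its time interval.

Let $U'$ be the complex of cells with no vertex in $U$. Each component of $U'$ is simply connected. In the enlarged case, $U'$ consists of at most two disjoint boxes. Otherwise it is a union of slabs whose nerve is the join of $D+1\ge3$ nonempty finite sets, and such a join is simply connected.

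Take a spanning tree of $\hat\Lambda$ that contains a spanning tree of each component of $U'$. Choose $m_\alpha$ to vanish on this tree. It is closed on $U'$, so it vanishes on $U'$. It is thus supported in the box $U^+$ obtained by enlarging $U$ by one step within $\hat\Lambda$.

Project the tree path between the ends of an edge $e\subset U^+$ onto $U^+$, coordinate by coordinate. The parts of the path in $U'$ stay in $U'$, so $m_\alpha$ vanishes along the projected path. Hence $m_\alpha(e)$ is the flux of $q$ through a loop of length at most $|U^+|$. Such a loop bounds a chain of at most $|U^+|^2$ plaquettes, which gives $|m_\alpha(e)|\le s|U^+|^2$. Take $U^+$ as the associated box. ∎

A vortex term does not decay in $k$, so Theorem D.1 does not apply to it as it stands. We will multiply it by a decaying function and divide the other factors by the same function. Those factors are only shown below to decay exponentially, so the function needs a heavy tail.

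For $\epsilon\in(0,1)$, define a probability measure on $(0,1]$ and a function by

$$\pi_\epsilon=(1-\epsilon)\delta_1+7\epsilon t^6\,dt,\qquad h_\epsilon(k)=\int e^{-t\epsilon^4k^2/2}\,d\pi_\epsilon(t).$$

Write $h_\epsilon(k)=\tilde h(\epsilon^2k)$. Then $\tilde h(x)\ge\epsilon(1+|x|)^{-14}/C$, while for $l\le30$

$$|\tilde h^{(l)}(x)|\le C\int e^{-tx^2/4}d\pi_\epsilon(t)\le C(1+|x|)^{-14}.$$

Hence $|h_\epsilon^{(l)}|\le C\epsilon^{2l-1}h_\epsilon$, and

$$h_\epsilon(0)=1,\qquad|\partial^l\log h_\epsilon|\le C\epsilon\quad(1\le l\le30).\tag{6}$$

Put $\epsilon_\alpha=e^{-\sigma s/20}$ and $\omega_\alpha(k)=2\pi\langle m_\alpha,j(k)\rangle$. Let $\mathcal B_\alpha$ be the set of $b$ for which $k_b$ occurs in $\omega_\alpha$. Indices with $\mathcal B_\alpha$ empty contribute a nonzero constant and are dropped. Define

$$F_\alpha=e^{z_\alpha\cos\omega_\alpha}\prod_{b\in\mathcal B_\alpha}h_{\epsilon_\alpha}(k_b).$$

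**Lemma E.2 (Vortex Factors).** For fixed $\lambda$ and all sufficiently large $\kappa$, every $F_\alpha$ satisfies the hypothesis of Theorem D.1 on $\mathbb R^{\mathcal B_\alpha}$.

*Proof.* Write $\epsilon=\epsilon_\alpha$ and $N=|\mathcal B_\alpha|\le Cs^C$. The Euclidean norm of $\omega_\alpha$ is at most $R=Cs^C\sqrt\kappa/\lambda$. For $t\in(0,1]^{\mathcal B_\alpha}$, let $Q_t=\epsilon^4\sum_bt_bk_b^2$ and $K_t=\prod_bt_b^{-1}$. Then

$$F_\alpha=\int e^{-Q_t/2}\,e^{z_\alpha\cos\omega_\alpha}\,d\pi_\epsilon^{\otimes N}(t).$$

The form $Q_t$ is reached from $Q_{\mathbf 1}$ at cost $K_t$, and $\omega_\alpha^2\le R^2\epsilon^{-4}K_tQ_t$. Using Lemma D.2(a) and $\int t^{-6}d\pi_\epsilon=1+6\epsilon$, we get

$$\|F_\alpha-e^{-Q_{\mathbf 1}/2}\|_{Q_{\mathbf 1}}\le2\big[(1+6\epsilon)^N-(1-\epsilon)^N\big]+C|z_\alpha|R^8\epsilon^{-16}(1+6\epsilon)^N .$$

Since $|z_\alpha|\epsilon^{-16}\le e^{-\sigma s/5}$ and $\sigma=\varrho^2\kappa$, this tends to zero as $\kappa\to\infty$, uniformly in $s\ge1$. ∎

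### 3. The Interaction Factors

Call a smooth, even, positive function $h$ *$\delta$-flat* if $h(0)=1$ and $|\partial^l\log h|\le\delta$ for $1\le l\le30$. For $\delta\le1$, the function $1/h$ and its first 30 derivatives are bounded by $Ce^{|k|}$.

**Lemma E.3 (Interaction Factors).** Suppose $\lambda,c,\delta$ and $1/\kappa$ are below a threshold depending only on $D$ and $r$. Let $h,h'$ be $\delta$-flat. Then, up to nonzero constant multiples, the functions

$$\frac{e^{-k^2/2}}{h(k)}\qquad\text{and}\qquad\frac{\hat\psi(k,k',B')}{h(k)h'(k')}$$

satisfy the hypothesis of Theorem D.1.

*Proof.* The first claim follows from Lemma D.2(b), since $[e^{-k^2/2}(1/h-1)]_{15}\le C\delta$.

For the second, put $\psi_0=\varphi e^{-V}$, and let $\vartheta^2$ be $49/50$ for an edge and $\varrho^2$ for a source. The reference form is

$$Q=k^2/\vartheta^2+k'^2+|B'|^2.$$

We expand (4) in $\lambda$.

*The leading term.* Work in the strip $|\operatorname{Im}X|\le2$, and put $\eta=\operatorname{Re}X/\sqrt\kappa$. There we have

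$$|\chi(X/\sqrt\kappa)|\le Ce^{-\kappa(|\eta|-\pi)_+^2/2},\qquad\operatorname{Re}\kappa\Big(1-\cos\frac X{\sqrt\kappa}\Big)\ge\kappa(1-\cos\eta)-C,$$

and $|\kappa(1-\cos(X/\sqrt\kappa))|\le C|X|^2$. We also have

$$1-\cos\eta+\tfrac12(|\eta|-\pi)_+^2\ge\eta^2/25,$$

as one sees by splitting at $|\eta|=\pi$ and $|\eta|=3\pi/2$. So, for small $c$, both kinds of factor obey $|\psi_0(X)|\le Ce^{-c_1|X|^2}$ in the strip, with $c_1=c_1(\varrho)>0$.

As $c,1/\kappa\to0$, the function $\psi_0$ tends pointwise to $e^{-\vartheta^2X^2/2}$ in the strip. Shifting the Fourier contour and using dominated convergence gives

$$\max_{l\le30}\sup_ke^{2|k|}\Big|\partial^l\big(\vartheta\hat\psi_0-e^{-k^2/2\vartheta^2}\big)\Big|\to0 .$$

By Lemma D.2(b) with $d=2$,

$$\Big\|\frac{\vartheta\hat\psi_0(k)\,e^{-(k'^2+|B'|^2)/2}}{h(k)h'(k')}-e^{-Q/2}\Big\|_Q\to0\qquad\text{as }c,\ \delta,\ 1/\kappa\to0.\tag{7}$$

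*The higher terms.* With $w=\lambda\zeta(\tau)/\varrho$, Taylor's formula gives

$$V(X+w)-V(X)=V'(X)\,w+\frac{J_\gamma}{2\bar J}\,w^2\sum_\pm e^{\pm iX/\sqrt\kappa}\int_0^1(1-u)\,e^{\pm iuw/\sqrt\kappa}\,du .$$

In the strip, $|V'(X)|\le C(1+|X|)$. Insert this formula in (4) and expand the exponential. Consider the term with $p_1$ linear and $p_2$ quadratic insertions, and put $p=p_1+2p_2\ge1$. It is an average of functions

$$\frac{(C\lambda)^p}{p_1!\,p_2!}\ b(X)\,e^{-|\zeta|^2/2}\,\zeta(\tau_1)\cdots\zeta(\tau_p)\,e^{i\omega'(\zeta)}.$$

Here $\omega'$ is a real linear form of norm at most $p$, and $b$ is holomorphic with

$$|b(X)|\le(1+|X|)^{p_1}e^{-c_1|X|^2}\le C^p\sqrt{p_1!}\;e^{-c_1|X|^2/2}$$

in the strip. For independent uniform phases $\phi_l$,

$$\zeta(\tau_1)\cdots\zeta(\tau_p)=p^{p/2}\ \mathbb E\Big[\bar\phi_1\cdots\bar\phi_p\exp\Big(p^{-1/2}\sum_l\phi_l\zeta(\tau_l)\Big)\Big].$$

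The multinomial bound $p!\le3^pp_1!\,(p_2!)^2$ gives $p^{p/2}\le C^p\sqrt{p_1!}\,p_2!$. Consequently, the whole order-$p$ part of $\psi$ is $(C\lambda)^p$ times an average of functions

$$b(X)\,e^{-|\zeta|^2/2+\omega(\zeta)},\qquad|b(X)|\le e^{-c_1|X|^2/2},\quad\|\operatorname{Re}\omega\|\le\sqrt p,\quad\|\operatorname{Im}\omega\|\le2p .$$

Write $\omega(\zeta)=\omega_0\zeta(1)+\omega_1(B')$. The Fourier transform of such a function in $X$ and $\zeta(1)$ is

$$\hat b(k)\ e^{-(k'+i\omega_0)^2/2}\ e^{-|B'|^2/2+\omega_1(B')}.$$

The first 30 derivatives of $\hat b$ are bounded by $Ce^{-2|k|}$. The second factor has modulus at most $e^{p/2}e^{-(k'-\operatorname{Im}\omega_0)^2/2}$. The complex form $\omega_1$ involves at most two orthonormal coordinates of $B'$.

After division by $h(k)h'(k')$, this function therefore has the shape required in Lemma D.2(b), apart from evenness, with $d=4$ and $[v]_{30}\le C^p$. Both $\psi$ and its leading term are even under $(X,\zeta)\mapsto(-X,-\zeta)$. We may thus replace every function in the expansion by its even part.

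The terms with $p\ge1$ then have total norm at most $\sum_{p\ge1}(C\lambda)^p$, uniformly in $P$. For small $\lambda$, the same bounds justify the termwise Fourier transform. Together with (7), this proves the lemma. ∎

### 4. Proof of Theorem III.4

Fix $\lambda,c,\delta$ as in Lemma E.3. In (5), expand $\Theta$ by Lemma E.1 and keep only the finitely many indices of size at most $s_*$. For $b\in\mathcal B$, let $\mathsf h_b$ be the product of $h_{\epsilon_\alpha}$ over the retained $\alpha$ with $b\in\mathcal B_\alpha$. We have

$$\sum_{\alpha:\,b\in\mathcal B_\alpha}\epsilon_\alpha\le\sum_{s\ge1}C^se^{-\sigma s/20}.$$

By (6), every $\mathsf h_b$ is therefore $\delta$-flat once $\kappa$ is large. Choose $J_0$ so that this holds and Lemmas E.2 and E.3 apply for all $\bar J\ge J_0$.

Multiply and divide the integrand by $\prod_b\mathsf h_b(k_b)$. It becomes a product of the Gaussian $e^{-M'(B)/2}$, the factors $F_\alpha$ of Lemma E.2, and the factors of Lemma E.3. Their arguments determine $(k,B)$. By Theorem D.1, the truncated integral is nonzero.

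The series in Lemma E.1 converges uniformly in $j$. So the truncated integrals converge to $Z$ locally uniformly in $(J,y)$ as $s_*\to\infty$. Hurwitz's theorem gives $Z\ne0$, and then $Z_T\ne0$, throughout the polydisc.

Thus $\log Z_T$ is holomorphic there. The Feynman–Kac formula gives $\operatorname{Re}\log Z_T\le C'nT$ on the polydisc and $|\log Z_T|\le C'nT$ at its centre, where $C'=C'(D,r,\bar J)$. Apply the Borel–Carathéodory inequality on complex lines through the centre. This gives $|\log Z_T|\le5C'nT$ on the polydisc of half the radius.

For real parameters, the ground state of $H'$ is strictly positive, so it has nonzero overlap with both $1$ and $\Omega$. Hence

$$-\frac{\log Z_T}{Ta}\longrightarrow F(J,y)-\sum_\gamma y_\gamma\qquad(T\to\infty).$$

By Vitali's theorem, the convergence extends to the smaller polydisc. The limit is holomorphic and bounded by $5C'n/a$. Replacing $c$ by $c/2$ completes the proof. ∎
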